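\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Cor}[Theorem]{Corollary}
\newtheorem{Assumption}[Theorem]{Assumption}

\newcommand{\w}{\boldsymbol{w}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\BG}{\mathrm{BG}}
\newcommand{\osc}{\mathrm{osc}}
\algnewcommand\Input{\item[\textbf{Input:}]}
\algnewcommand\Output{\item[\textbf{Output:}]}

\title{How Many Digits of the Shapley Value Can Be Computed?\\
\large --- A Sharp Threshold for Random Bankruptcy Games, Assuming LWE ---}
\author{Claude}
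\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately a player's Shapley value in a random bankruptcy game can be computed in polynomial time, assuming that Learning With Errors (LWE) is hard for polynomial-size circuits.
The $n$ claims $\w$ are independent and uniform on arbitrary subintervals of $[0,1]$ of a common inverse-polynomial length.
The estate is uniform on an interval of length six, at distance $\Omega(n)$ from zero and from the expected total claim.
We give an explicit, exponentially small quantity $\sigma(\w)$ and a deterministic polynomial-time algorithm whose root mean square error over the estate is, with high probability, $\sigma(\w)$ up to a polynomial factor.
This part is unconditional.
Under LWE, every polynomial-time algorithm has, with high probability, at least $1-1/n$ times the error of ours.
Thus the number of computable binary digits is $\log_2(1/\sigma(\w))\pm O(\log n)$.
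The same holds for the Shapley--Shubik and Banzhaf indices.
For the Banzhaf index with uniform weights on $[0,1]$ and a quota near $n/4$, this number is $(\log_2(\pi/2)+o(1))\,n$.
\end{abstract}

\section{Introduction}

In a bankruptcy problem, $n$ claimants ask for more than an estate can pay.
O'Neill~\cite{oneill} and Aumann and Maschler~\cite{am} studied such a problem through a cooperative game, the \textbf{bankruptcy game}.
Its Shapley value is the expected payment when the claimants arrive in random order and are paid until the estate runs out.

Computing this value exactly is \#P-hard~\cite{aziz}.
Yamazaki and Matsui~\cite{ym} proved that a related decision problem is NP-complete, and gave a pseudo-polynomial algorithm and a fully polynomial-time randomized approximation scheme.
These results leave a wide gap.
In polynomial time, an approximation scheme guarantees only $O(\log n)$ correct binary digits.
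The hardness results concern the last digits of specially constructed instances.
It is natural to ask whether the Shapley value of a \emph{typical} game is hard to compute, and if so, at which digit the difficulty begins.

We answer both questions in the random model of Definition~\ref{def:model}.
It includes independent uniform claims and inverse-polynomial perturbations of arbitrary claims in $[0,1]$, provided that the estate and the deficit are both of order $n$.
The answer is a quantity $\sigma(\w)$ between $2^{-n}$ and $e^{-\Omega(n)}$, given in Definition~\ref{def:sigma}.
Our contributions are as follows.
The first three concern one fixed player and hold with probability $1-O(1/n)$ over the claims.
\begin{enumerate}
\item A deterministic polynomial-time algorithm computes the Shapley value with error at most $\poly(n)\,\sigma(\w)$, and hence finds $\Omega(n)$ correct digits (Section~\ref{sec:alg}).
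\item The root mean square error of this algorithm over the estate is at least $\sigma(\w)/\poly(n)$ (Section~\ref{sec:tight}).
\item Under the LWE assumption, no polynomial-time algorithm reduces this error even by a factor $1-1/n$ (Section~\ref{sec:hard}). In particular, exact computation is then hard on average.
\item The same statements hold for the Shapley--Shubik and Banzhaf indices, and the threshold has a closed form in several cases. For nearly equal claims and an estate near half their total, it is $0.781\ldots\times n$ digits for the bankruptcy game and $0.651\ldots\times n$ digits for both indices (Section~\ref{sec:explicit}).
\end{enumerate}

The idea is to regard the Shapley value as a function of the estate.
Its low frequencies are easy to compute.
The rest is dominated by rare, exponentially large frequencies $\nu$ at which the numbers $\nu w_j$ happen to be biased towards the integers.
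An algorithm that predicts this part must detect such a hidden frequency, and this breaks LWE.

\section{Preliminaries}\label{sec:pre}

This section fixes the notation, the random model and the threshold.
We write $N=\{1,\dots,n\}$, $N'=N\setminus\{n\}$, $w(S)=\sum_{j\in S}w_j$, $\T=\mathbb{R}/\mathbb{Z}$ and $\ee(\theta)=e^{2\pi i\theta}$.
We put $x_+^1=\max\{0,x\}$, and $x_+^0$ is $1$ for $x>0$ and $0$ otherwise.

\subsection*{Bankruptcy Games and Weighted Voting Games}

The bankruptcy game $\BG[E;\w]$ has the characteristic function $S\mapsto\max\{0,E-w(N\setminus S)\}$.
It has the same Shapley value as its dual game $S\mapsto\min\{E,w(S)\}$.
In the weighted voting game with quota $E$, a coalition $S$ wins if $w(S)\ge E$.
We always consider player $n$.

Given $r\in\{1,2\}$ and a probability measure $\tau$ on $[0,1]$, put $\omega_k=\int t^k(1-t)^{n-1-k}\,d\tau(t)$ and
\begin{equation}\label{eq:f}
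f(x)=\sum_{S\subseteq N'}\omega_{|S|}\Big[(x-w(S))_+^{r-1}-(x-w(S)-w_n)_+^{r-1}\Big].
\end{equation}
For uniform $\tau$ we have $\omega_k=1/\big(n\binom{n-1}{k}\big)$, as in Owen~\cite{owen}.
We treat three cases together.
\begin{center}
\begin{tabular}{lll}
$r$ & $\tau$ & $f(E)$\\ \hline
$2$ & uniform & the Shapley value in $\BG[E;\w]$\\
$1$ & uniform & the Shapley--Shubik index at quota $E$\\
$1$ & point mass at $1/2$ & the (absolute) Banzhaf index at quota $E$
\end{tabular}
\end{center}
The first function is the integral of the second.
This is the continuous form of the relation between the two games shown in~\cite{ym}.

For $S\subseteq N'$ let $\gamma_S=\omega_{|S|}$ and $\gamma_{S\cup\{n\}}=-\omega_{|S|}$.
The $r$-th derivative of $f$ is the signed measure $\mu$ that puts mass $\gamma_S$ at $w(S)$ for each $S\subseteq N$.
Note that $\sum_S|\gamma_S|=2$.

\subsection*{Random Games}

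\begin{Definition}[Random model]\label{def:model}
Fix $\delta\in(0,1)$ and an integer $k_0\ge0$, and put $\varepsilon=n^{-k_0}$.
For each $n$, let $I_1,\dots,I_n\subseteq[0,1]$ be intervals of length $\varepsilon$.
The claims $w_j$ are independent and uniform on $I_j$.
The estate $E$ is independent of them and uniform on $J=[E_0-3,E_0+3]$, where
\[
2\delta n\le E_0\le \Exp[w(N)]-2\delta n .
\]
\end{Definition}

Throughout, $n$ is large, and $c,C>0$ are constants that depend only on $\delta$ and $k_0$ and may change from line to line.
``With high probability'' (w.h.p.) means with probability $1-O(1/n)$ over $\w$.
We call $\w\in[0,1]^n$ \emph{regular} if $w(N')\ge E_0+\delta n$.
By Hoeffding's inequality, $\w$ is regular with probability at least $1-e^{-cn}$.

For fixed $\w$, we measure errors by $\|g\|=(\Exp_E|g(E)|^2)^{1/2}$.
Hardness cannot hold at every estate, since the Shapley value at $E=w(N)/2$ equals $w_n/2$~\cite{ym}.

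Algorithms read polynomially many binary digits of each input number.
Real inputs are only a convenience: rounding them to $2n$ binary places changes the Shapley value of a bankruptcy game by $O(n4^{-n})$, which is far below the threshold.

\subsection*{The Threshold}

\begin{Definition}[Threshold]\label{def:sigma}
Put $p=1/r$ and $\Phi(x,y)=\big(\int_\T|x+y\,\ee(\theta)|^p\,d\theta\big)^{1/p}$. Define
\[
Z(t,\lambda)=e^{\lambda E_0}\prod_{j\in N'}\Phi\big(1-t,\;t e^{-\lambda w_j}\big),
\qquad
\sigma=\sigma(\w)=\sup_{t\in\operatorname{supp}\tau}\ \inf_{\lambda\in\mathbb{R}}Z(t,\lambda).
\]
\end{Definition}

The function $\Phi$ is symmetric and homogeneous, and depends only on $|x|$ and $|y|$.
It is a norm even for $p<1$, as shown by Kovalev and Yang~\cite{ky}.
We include a proof for our two exponents.

\begin{Lemma}\label{lem:phi}
For $x,y>0$ we have $\max\{x,y\}\le\Phi(x,y)<x+y$.
On $(0,\infty)^2$, the function $\Phi$ is convex and has continuous positive partial derivatives.
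Its gradient $(\alpha,\beta)$ at $(x,y)$ satisfies
\[
\alpha x+\beta y=\Phi(x,y),\qquad |\alpha x'+\beta y'|\le\Phi(x',y')\quad(\forall x',y'\in\mathbb{C}).
\]
\end{Lemma}

\begin{proof}
The upper bound is clear. Let $g(y)=\Phi(1,y)$.
For $0\le y\le1$, Parseval's identity for $(1+y\,\ee(\theta))^{p/2}$ gives
$g(y)=\big(\sum_{k\ge0}\binom{p/2}{k}^2y^{2k}\big)^r$.
This power series has non-negative coefficients, so $g\ge1$ is convex and strictly increasing on $[0,1]$.
Since $g(y)=y\,g(1/y)$, it is also convex on $[1,\infty)$.
The $y$-derivative of $|1+y\,\ee(\theta)|^p$ is bounded by the integrable function $|\sin2\pi\theta|^{p-1}$, so $g'$ is continuous on $(0,\infty)$.
Hence $g$ is convex there, with $g'>0$.
The remaining claims follow from $\Phi(x,y)=x\,g(y/x)$, symmetry, and the tangent plane inequality for a convex homogeneous function.
\end{proof}

Put $t_0=e^{-3/\delta}$ and $\Lambda=3/\delta^2$.
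We call $t$ \emph{central} if $t_0\le t\le1-t_0$.

\begin{Lemma}\label{lem:tilt}
Let $\w$ be regular.

\noindent{\rm(1)} If $t$ is central, then $Z(t,\cdot)$ attains its minimum in $[-\Lambda,\Lambda]$, and $|\partial_\lambda\ln Z|\le n$.

\noindent{\rm(2)} If $t$ is not central, then
$e^{\lambda E_0}\prod_{j\in N'}(1-t+te^{-\lambda w_j})\le8^{-n}$ for some $\lambda\in[-\Lambda,\Lambda]$.

\noindent{\rm(3)} $2^{-n}\le\sigma\le e^{-cn}$.
\end{Lemma}

\begin{proof}
Lemma~\ref{lem:phi} and regularity give
\begin{equation}\label{eq:coercive}
Z(t,\lambda)\ge\max\big\{(1-t)^ne^{\lambda E_0},\ t^ne^{\lambda(E_0-w(N'))}\big\}\ge\min\{t,1-t\}^ne^{|\lambda|\delta n}.
\end{equation}
(1) For $|\lambda|>\Lambda$ the right side exceeds $1\ge Z(t,0)$.
Let $(\alpha_j,\beta_j)$ be the gradient of $\Phi$ at $(1-t,te^{-\lambda w_j})$. Then
\begin{equation}\label{eq:pi}
\partial_\lambda\ln Z=E_0-\sum_{j\in N'}\pi_jw_j,
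\qquad
\pi_j=\frac{\beta_j\,te^{-\lambda w_j}}{\Phi(1-t,te^{-\lambda w_j})}\in(0,1).
\end{equation}
(2) Take $\lambda=-3/\delta$ if $t<t_0$, and $\lambda=3/\delta$ if $t>1-t_0$.
In both cases the expression is at most $e^{-3n}2^n\le8^{-n}$.

\noindent(3) The lower bound is \eqref{eq:coercive} at $t=1/2$.
The upper bound follows from (2) and from $\Phi(1-t,t)\le1-c$ on the compact set of central $t$.
\end{proof}

Thus, for regular $\w$, the definition of $\sigma$ may be restricted to central $t$ and $|\lambda|\le\Lambda$.
In this range $|\partial_{w_j}\ln Z|\le\Lambda$, so that
\begin{equation}\label{eq:lip}
\sigma(\w)\le e^{\Lambda}\sigma(\w')\quad\text{for regular $\w,\w'$ with }\|\w-\w'\|_\infty\le1/n .
\end{equation}

We also need an elementary equidistribution estimate.

\begin{Lemma}\label{lem:equi}
Let $x$ be uniform on an interval $I$ and let $\nu\ne0$.
Let $g:I\times\T\to[0,B]$ be continuous, with $|g(x,\theta)-g(x',\theta)|\le\Delta$ whenever $|x-x'|\le1/|\nu|$. Then
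\[
\Big|\Exp\, g(x,\nu x)-\Exp\int_\T g(x,\theta)\,d\theta\Big|\le2\Delta+\frac{B}{|I|\,|\nu|}.
\]
\end{Lemma}

\begin{proof}
Cut $I$ into pieces of length $1/|\nu|$ and a shorter remainder.
On each full piece, freeze the first argument of $g$.
The two averages change by at most $\Delta$ each and become equal.
The remainder accounts for the last term.
\end{proof}

We close this section with the nearest earlier work.
Fast approximation schemes for the related problem of counting knapsack solutions are given in~\cite{cmmz,jps}.
They use Fourier analysis and exponential tilting, as we do, but their time bounds are polynomial in the reciprocal of the error.
Filmus, Oren and Soundararajan~\cite{fos} estimate expected Shapley--Shubik indices for random weights.
For binary optimization problems, a pseudo-polynomial algorithm implies polynomial smoothed complexity~\cite{bv}; under LWE, our result shows that the analogous implication fails for the Shapley value.

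Fourier inversion for random subset sums is used in~\cite{bcp}.
Aistleitner, Hofer and Larcher~\cite{ahl} showed that the typical discrepancy of Thue--Morse--Kronecker sequences is governed by the $L^1$ norm of a trigonometric product.
Sections~\ref{sec:alg} and~\ref{sec:tight} rest on the same phenomenon.
The lattice hardness of detecting a hidden frequency goes back to Regev~\cite{regev04}, and the passage from LWE to one dimension is due to Brakerski et al.~\cite{blprs}.
Vafa and Vaikuntanathan~\cite{vv} derive the hardness of a search problem, random number partitioning, from lattice assumptions.
We know of no earlier result that locates a precision threshold for the Shapley value or a power index.

\section{Smoothing Algorithm}\label{sec:alg}

In this section, we describe the algorithm and bound its error from above. Put
\[
\eta=\varepsilon n^{-7},\qquad T=n^4/\varepsilon,\qquad L=2n .
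\]
Let $G$ be the law of a sum of $2n$ independent uniform variables on $[-\eta,\eta]$, and let $\cG$ denote convolution with $G$.
We split $f=f_0+R$, where
\[
R=(\mathrm{Id}-\cG)^nf .
\]
Since $f$ is constant on each side of $[0,n]$ and $2n^2\eta<1$, the function $R$ vanishes outside $[-1,n+1]$.

A hat denotes the Laplace transform, with kernel $e^{-zx}$.
Thus $\widehat G(z)=(\sinh(\eta z)/\eta z)^{2n}$, which lies in $[0,1]$ on the imaginary axis.
Put $M(z)=(1-\widehat G(z))^n$.
For $z=\lambda+2\pi i\nu$ with $|\lambda|\le\Lambda$, we have
\begin{equation}\label{eq:G}
|\widehat G(z)|\le2\min\{1,(2\pi\eta|\nu|)^{-2n}\},\qquad
|M(z)|\le2,\qquad
|M(z)z^{-r}|\le n^{-n}\ \text{ if }|\nu|\le T.
\end{equation}
The first bound uses $|\sinh\eta z|\le e^{\eta\Lambda}$.
The second uses $|\widehat G(z)-\widehat G(2\pi i\nu)|\le e^{2n\eta\Lambda}-1$.
The third uses $|1-\widehat G(z)|\le4n\eta|z|=O(n^{-2})$.

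\begin{algorithm}[h]
\caption{Smoothing Algorithm}\label{alg}
\begin{algorithmic}
\Input Claims $\w\in[0,1]^n$, an estate $E\in[0,n]$, and $\varepsilon$.
\Output A number $A_0(\w,E)$.
\State $d_0\gets w_n$
\For{each integer $\ell$ with $0<|\ell|\le L/\eta$}
  \State $z\gets2\pi i\ell/L$
  \State Expand $\prod_{j\in N'}(1+ye^{-zw_j})$ as a polynomial $\sum_kc_ky^k$.
  \State $d_\ell\gets(1-M(z))\,z^{-1}(1-e^{-zw_n})\sum_k\omega_kc_k$
\EndFor
\State Let $g(x)=L^{-1}\sum_\ell d_\ell\,\ee(\ell x/L)$.
\State \Return $g(E)$ if $r=1$, and $\int_{-1}^Eg(x)\,dx$ (integrated term by term) if $r=2$.
\end{algorithmic}
\end{algorithm}

\begin{Lemma}\label{lem:alg}
With $O(n)$-bit arithmetic, Algorithm~\ref{alg} runs in polynomial time and $|A_0-f_0|\le4^{-n}$.
\end{Lemma}

\begin{proof}
For $r=1$, the function $f_0$ is continuous and vanishes outside $[-1,n+1]$.
Its Fourier coefficients on $[-1,L-1]$ are $d_\ell/L$, where $d_\ell$ is given by the same formula for all $\ell$.
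On the imaginary axis $0\le1-M\le n\widehat G$, so $|d_\ell|\le n\widehat G(2\pi i\ell/L)$.
By \eqref{eq:G}, the omitted terms total at most $\poly(n)(2\pi)^{-2n}$.
The case $r=2$ follows by integration.
There are polynomially many terms, and input and rounding errors are amplified by at most $2^{O(n)}$ in each.
\end{proof}

We next analyse $R$.
The numbers $\omega_k$ are integrals of polynomials of degree $n-1$.
By Gaussian quadrature, $\tau$ may be replaced in \eqref{eq:f} by a probability measure $\tau'$ on at most $n$ points of $\operatorname{supp}\tau$, which we call \emph{nodes}.

For regular $\w$, we assign a number $\lambda(t)$ to each node $t$.
If $t$ is not central, we take it from Lemma~\ref{lem:tilt}(2).
If $t$ is central, Lemma~\ref{lem:tilt}(1) lets us take it in the \emph{grid} $\{k\Lambda/n:k\in\mathbb{Z},\ |k|\le n\}$ so that
\begin{equation}\label{eq:choice}
Z(t,\lambda(t))\le C\sigma .
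\end{equation}

For central $t$ and $|\lambda|\le\Lambda$, define
\[
h_{t,\lambda}(x,\theta)=\frac{|1-t+te^{-\lambda x}\ee(\theta)|^p}{\Phi(1-t,te^{-\lambda x})^p},
\qquad
X_{t,\lambda,\ell}=\frac1{|\ell|}\prod_{j\in N'}h_{t,\lambda}(w_j,\ell w_j/L).
\]
On $[0,1]\times\T$, the function $h=h_{t,\lambda}$ is even in $\theta$, bounded by $C$, and H\"older continuous with exponent $1/2$ and constant $C$.
We have $\int h\,d\theta=1$.
Since $h$ is never constant in $\theta$, compactness gives $\int\sqrt h\,d\theta\le1-c$.
For $|\ell|\ge LT$, Lemma~\ref{lem:equi} and independence therefore yield
\begin{equation}\label{eq:moments}
\Exp\,h(w_j,\ell w_j/L)=1+O(n^{-2}),\qquad
\Exp X_{t,\lambda,\ell}\le\frac2{|\ell|},\qquad
\Exp\sqrt{X_{t,\lambda,\ell}}\le e^{-2c_1n},
\end{equation}
with a constant $c_1>0$.
Let $\cK$ be the set of triples $(t,\lambda,\ell)$ in which $t$ is a central node, $\lambda$ is in the grid, and $\ell$ is an integer with $e^{c_1n}\le|\ell|\le e^{C_1n}$.
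Here $C_1=4\Lambda+c_1+4$.
The set $\cK$ does not depend on $\w$.

\begin{Lemma}\label{lem:expand}
W.h.p., $\sum_{\cK}X_{t,\lambda,\ell}\le n^4$, and $R=R'+R''$ on $J$, where $\|R''\|\le e^{-cn}\sigma$ and $R'$ is a real function of the form
\[
R'(x)=\sum_{\cK}b_{t,\lambda,\ell}\,e^{\lambda(x-E_0)}\,\ee(\ell x/L),
\qquad |b_{t,\lambda,\ell}|\le Cn\sigma X_{t,\lambda,\ell}^{\,r}.
\]
In particular $|R'|\le n^{10}\sigma$ on $J$.
If $r=2$, then also $|R''|\le e^{-cn}\sigma$ on $J$.
\end{Lemma}

\begin{proof}
By \eqref{eq:moments}, $\Exp\sum_\cK X_{t,\lambda,\ell}=O(n^3)$, so the first claim follows from Markov's inequality.

Let $\w$ be regular.
Write $R=\sum_t\tau'(t)R_t$, where $R_t$ corresponds to the point mass at $t$.
The Fourier series of $e^{-\lambda(t)x}R_t(x)$ on $[-1,L-1]$ gives
\begin{equation}\label{eq:series}
R_t(x)=\frac1L\sum_{\ell\in\mathbb{Z}}\frac{M(z)}{z^r}\,(1-e^{-zw_n})\,e^{zx}\prod_{j\in N'}(1-t+te^{-zw_j}),
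\qquad z=\lambda(t)+\frac{2\pi i\ell}L .
\end{equation}
The series converges in $L^2$ for $r=1$ and absolutely for $r=2$.
For central $t$ and $\ell\ne0$, the definition of $h$ gives
\[
e^{\lambda(t)E_0}\prod_{j\in N'}|1-t+te^{-zw_j}|=Z(t,\lambda(t))\,\big(|\ell|\,X_{t,\lambda(t),\ell}\big)^r .
\]
By \eqref{eq:G} and \eqref{eq:choice}, the $\ell$-th term is then at most $Cn\sigma X_{t,\lambda(t),\ell}^{\,r}$ on $J$.
Let $R'$ collect the terms with $(t,\lambda(t),\ell)\in\cK$, and put $b_{t,\lambda,\ell}=0$ for $\lambda\ne\lambda(t)$.
It is real because the terms $\pm\ell$ are conjugate.

We bound the other terms, using Parseval's identity for $r=1$ and absolute values for $r=2$.
On $J$, each term is at most $Ce^{2\Lambda n}|M(z)z^{-r}|$.
By \eqref{eq:G}, the terms with $|\ell|\le LT$ or $|\ell|>e^{C_1n}$ contribute at most $4^{-n}$.
For non-central $t$, each term is at most $C8^{-n}|M(z)z^{-r}|$, so these also contribute at most $4^{-n}$.
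Recall that $4^{-n}\le2^{-n}\sigma$.

It remains to consider central $t$ and $LT<|\ell|<e^{c_1n}$.
By \eqref{eq:moments}, the sum of $\sqrt{X_{t,\lambda,\ell}}$ over these $t,\ell$ and the whole grid has expectation at most $\poly(n)e^{-c_1n}$.
Hence, except with probability $e^{-cn}$, the corresponding sum of $X_{t,\lambda,\ell}^{\,r}$ is at most $e^{-cn}$.
\end{proof}

Lemmas~\ref{lem:alg} and~\ref{lem:expand} give the following.

\begin{Theorem}\label{thm:upper}
In the random model, $\|A_0-f\|\le n^{11}\sigma(\w)$ w.h.p.
For the bankruptcy game, w.h.p.\ $|A_0(\w,E)-f(E)|\le n^{11}\sigma(\w)$ for every $E\in J$.
\end{Theorem}

\section{Tightness of the Error Bound}\label{sec:tight}

In this section, we show that $R$ really has size $\sigma$, by finding one large Fourier coefficient.

Let $\chi$ be the result of applying $\cG$ to the indicator of $[E_0-\frac52,E_0+\frac52]$.
Then $0\le\chi\le1$, $\chi=1$ on $[E_0-2,E_0+2]$, $\chi=0$ outside $J$, and $|\chi^{(k)}|\le\eta^{-k}$ for $k\le2$.
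For $\bth\in\T^n$, define
\[
P(\w,\bth)=\sum_{S\subseteq N}\gamma_S\,\chi(w(S))\prod_{j\in S}\ee(-\theta_j).
\]
Thus $P(\w,\nu\w)=\int\chi(x)\ee(-\nu x)\,d\mu(x)$.
We first treat the phases $\theta_j$ as independent.

\begin{Lemma}\label{lem:moment}
If $\w$ is regular, then $\big(\int_{\T^n}|P(\w,\bth)|^p\,d\bth\big)^{1/p}\ge c\,n^{-3/2}\sigma$.
\end{Lemma}

\begin{proof}
By Lemma~\ref{lem:tilt}, there are a central $t\in\operatorname{supp}\tau$ and a minimizer $\lambda\in[-\Lambda,\Lambda]$ of $Z(t,\cdot)$ with $Z(t,\lambda)\ge\sigma/2$.
For $j\in N'$, take $\alpha_j,\beta_j,\pi_j$ as in \eqref{eq:pi}, and put $(\alpha_n,\beta_n)=(1,0)$.
By Lemma~\ref{lem:phi},
\[
\int_\T|x+y\,\ee(-\theta_j)|^p\,d\theta_j\ge|\alpha_jx+\beta_jy|^p\qquad(\forall x,y\in\mathbb{C},\ \forall j\in N).
\]
Since $P$ is affine in each $\ee(-\theta_j)$, we may apply this to $\theta_1,\dots,\theta_n$ in turn. We obtain
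\[
\Big(\int|P|^p\,d\bth\Big)^{1/p}\ge\sum_{S\subseteq N'}\omega_{|S|}\,\chi(w(S))\prod_{j\in S}\beta_j\prod_{j\in N'\setminus S}\alpha_j .
\]
All terms on the right are non-negative.
In each of our three cases $\omega_k\ge t^k(1-t)^{n-1-k}/n$.
Hence the right side is at least
\[
\frac{Z(t,\lambda)}n\ \Exp\big[\chi(w(S))\,e^{\lambda(w(S)-E_0)}\big]\ \ge\ \frac{c\,\sigma}n\,\Pr\big[|w(S)-E_0|\le2\big],
\]
where the random set $S$ contains each $j\in N'$ independently with probability $\pi_j$.

Since $\lambda$ is a minimizer, \eqref{eq:pi} shows that $w(S)$ has mean $E_0$.
By compactness $c\le\pi_j\le1-c$, and regularity gives $\sum_{j\in N'}w_j^2\ge\delta^2n$.
So the variance $V$ of $w(S)$ lies in $[cn,n]$.
For independent centred summands bounded by $1$, the Berry--Esseen theorem bounds the error of the normal approximation to the distribution function by $0.56/\sqrt V$~\cite{shev}.
The last probability is therefore at least
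$\big(4/\sqrt{2\pi}-1.12-o(1)\big)/\sqrt V\ge c/\sqrt n$.
\end{proof}

Although $P$ is exponentially small, it is stable on average under inverse-polynomial changes of its arguments.

\begin{Lemma}\label{lem:stable}
There is an integer $K$ with $n\le K\le n^C$ such that the following holds.
For regular $\w^\circ$, let $\osc(\bth)$ be the supremum of $|P(\w,\bth')-P(\w^\circ,\bth)|$ over all $(\w,\bth')\in[0,1]^n\times\T^n$ within $1/K$ of $(\w^\circ,\bth)$ in every coordinate.
Then $\int\osc^p\,d\bth\le n^{-3}\sigma(\w^\circ)^p$.
\end{Lemma}

\begin{proof}
Choose $\lambda(t)$ for $\w^\circ$, and let $z$ be as in \eqref{eq:series}.
The Fourier series of $\chi(x)e^{\lambda(t)x}$ gives $\chi(x)=\sum_\ell q_{t,\ell}e^{-zx}$ on $[0,n]$, with $|q_{t,\ell}|\le Ce^{\lambda(t)E_0}|\widehat G(z)|$. Hence
\[
P(\w,\bth)=\sum_t\tau'(t)\sum_\ell q_{t,\ell}\prod_{j\in N}u_j,
\]
where $u_j=1-t+te^{-zw_j}\ee(-\theta_j)$ for $j\in N'$, and $u_n=1-e^{-zw_n}\ee(-\theta_n)$.

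By \eqref{eq:G}, the terms with $|\ell|>nL/\eta$ total at most $e^{Cn}n^{-2n}$.
The terms with non-central $t$ total at most $\poly(n)8^{-n}$, because the bound in Lemma~\ref{lem:tilt}(2) changes by at most a factor $e^\Lambda$ within distance $1/n$ of $\w^\circ$.
Both totals are below $2^{-n}\sigma(\w^\circ)$.

The number of remaining terms is a polynomial in $n$ that does not depend on $K$.
In each of them, the perturbation changes every $u_j$ by at most $\Delta=Cn/(\eta K)$.
Let $u_j$ denote the values at $(\w^\circ,\bth)$ and $u_j'$ the perturbed values. Since $p\le1$,
\[
\Big|\prod_ju_j'-\prod_ju_j\Big|^p\le\Delta^p\sum_j\prod_{k\ne j}\big(|u_k|^p+\Delta^p\big).
\]
For $k\in N'$ we have $\int|u_k|^pd\theta_k=\Phi(1-t,te^{-\lambda(t)w^\circ_k})^p\ge t_0^p$, while $1\le\int|u_n|^pd\theta_n\le C$.
Suppose that $\Delta^p\le1/n$.
By \eqref{eq:choice}, the integral of the right side, multiplied by $|q_{t,\ell}|^p$, is then at most $Cn\Delta^p\sigma(\w^\circ)^p$.
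We add these bounds, using the subadditivity of $x\mapsto x^p$, and take for $K$ a large enough power of $n$.
\end{proof}

\begin{Theorem}\label{thm:lower}
In the random model, w.h.p.\ $\|R\|\ge n^{-C}\sigma(\w)$ and $\|A_0-f\|\ge n^{-C}\sigma(\w)$.
\end{Theorem}

\begin{proof}
By Lemma~\ref{lem:alg}, it suffices to consider $R$.
Divide each $I_j$ into $K$ equal parts, and condition on the resulting box $\mathcal B$ that contains $\w$.
We may assume that $\mathcal B$ contains a regular point $\w^\circ$; put $\sigma^\circ=\sigma(\w^\circ)$.
Divide $\T$ into $K$ equal arcs, and thereby $\T^n$ into cells.

\smallskip\noindent(1) \emph{Choice of a level.}
Let $Y(\bth)$ be the infimum of $|P(\w,\bth')/\sigma^\circ|^p$ over $\w\in\mathcal B$ and $\bth'$ in the cell of $\bth$.
Then $0\le Y\le2^{n+1}$.
For uniform $\bth$, Lemmas~\ref{lem:moment} and~\ref{lem:stable} give $\Exp Y\ge cn^{-3/2}-n^{-3}\ge2n^{-2}$.
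At most $2n$ dyadic intervals cover $[n^{-2},2^{n+1}]$.
So there is a level $y\ge n^{-2}$ with
\[
\rho:=\Pr[Y(\bth)\ge y]\ge\frac1{n^4y}.
\]

\noindent(2) \emph{Nearly independent frequencies.}
Put $F=\lceil n/\rho\rceil$, $D=K^3n^4/\varepsilon$, and $\nu_k=D^2F+Dk$ for $1\le k\le F$.
Then $\nu_k\le4D^2n^5y$.
For $k\ne k'$, the difference $\xi=\nu_{k'}-\nu_k$ satisfies $D\le|\xi|\le\nu_k/D$.

Let $x$ be uniform on an interval of length $\varepsilon/K$, and let $g:\T^2\to[0,1]$ have Lipschitz constant $O(Kn^2)$.
Apply Lemma~\ref{lem:equi} first to $(x,\theta)\mapsto g(\theta,\theta+\xi x)$ with frequency $\nu_k$, and then to $\theta'\mapsto\int g(\theta,\theta+\theta')\,d\theta$ with frequency $\xi$. This gives
\[
\Big|\Exp\,g(\nu_kx,\nu_{k'}x)-\int_{\T^2}g\Big|=O\Big(\frac{Kn^2+K/\varepsilon}D\Big)=O(n^{-2}K^{-2}).
\]
The indicator of a product of two arcs lies between two such functions $g$ whose integrals are $(1+O(n^{-2}))K^{-2}$.
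So $(\nu_kx,\nu_{k'}x)$ falls in each product of arcs with probability $(1+O(n^{-2}))K^{-2}$.
The claims remain independent given $\mathcal B$.
Hence $(\nu_k\w,\nu_{k'}\w)$ falls in each pair of cells with probability $(1+O(1/n))K^{-2n}$.

It follows that the number of $k$ with $Y(\nu_k\w)\ge y$ has mean $m=(1+O(1/n))F\rho\ge n/2$ and variance at most $m+O(m^2/n)$.
By Chebyshev's inequality, w.h.p.\ there is a frequency $\nu$ with
\begin{equation}\label{eq:good}
D^2\le\nu\le4D^2n^5y,\qquad|P(\w,\nu\w)|\ge\sigma^\circ y^r .
\end{equation}

\noindent(3) \emph{The coefficient belongs to $R$.}
Let $\psi(x)=\chi(x)\ee(-\nu x)$. Integration by parts gives
\[
P(\w,\nu\w)=\int\psi\,f_0^{(r)}\,dx+(-1)^r\int\psi^{(r)}R\,dx .
\]
At a frequency $\xi$, the Fourier transforms of $f_0^{(r)}$ and $\psi$ are bounded by $2n\widehat G(2\pi i\xi)$ and $5\widehat G(2\pi i(\xi+\nu))$, respectively.
Since $\nu\ge2/\eta$, one of these two values of $\widehat G$ is at most $(2\pi)^{-2n}$.
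By Plancherel's theorem, the first integral is at most $4^{-n}\le\sigma^\circ y^r/2$ in absolute value.
The second is at most $C\nu^r\|R\|$.
By \eqref{eq:good} and \eqref{eq:lip}, $\|R\|\ge c\,\sigma^\circ(y/\nu)^r\ge n^{-C}\sigma(\w)$ for regular $\w$.
\end{proof}

\section{Hardness Result}\label{sec:hard}

In this section, we prove that Algorithm~\ref{alg} is optimal under a standard assumption.
We call a function \emph{efficient} if it is computed by Boolean circuits of polynomial size.
This covers deterministic polynomial-time algorithms, and randomized ones for every choice of their random bits.
A quantity is \emph{negligible} if it is eventually smaller than every inverse polynomial.

\begin{Assumption}[LWE]\label{ass:lwe}
For every constant $\beta>0$, there are a modulus $Q$ with $d^\beta\le Q\le\poly(d)$ and a distribution $\mathcal D$ on the integers of absolute value at most $Qd^{-\beta}$ with the following property.
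Draw a secret $\boldsymbol s$ from $\mathcal D^d$.
A sample is a pair $(\boldsymbol a,\ \langle\boldsymbol a,\boldsymbol s\rangle+\xi\bmod Q)$, with a fresh uniform $\boldsymbol a\in\mathbb{Z}_Q^d$ and a fresh $\xi$ drawn from $\mathcal D$.
Every efficient test has negligible advantage in distinguishing polynomially many samples from uniform elements of $\mathbb{Z}_Q^{d+1}$.
\end{Assumption}

This is decisional LWE with polynomial modulus and inverse-polynomial noise, in the normal form of~\cite{acps}; one takes for $\mathcal D$ a truncated rounded Gaussian.
By~\cite{regev09,acps}, it holds unless polynomial-size quantum circuits can, in infinitely many dimensions, approximate the length of the shortest vector of every lattice within a polynomial factor.

The next lemma says that an efficient function cannot correlate with the frequencies at which $X_{t,\lambda,\ell}$ is large.

\begin{Lemma}\label{lem:lwe}
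Let $H(\w,E)\in[-1,1]$ be efficient, and put
$H_{\lambda,\ell}(\w)=\Exp_E\big[H(\w,E)\,e^{\lambda(E-E_0)}\ee(\ell E/L)\big]$.
Under Assumption~\ref{ass:lwe}, $\Exp\sum_\cK X_{t,\lambda,\ell}\,|H_{\lambda,\ell}|^2$ is negligible.
\end{Lemma}

\begin{proof}
Suppose not.
The summand is even in $\ell$, and the triples with $\ell>0$ fall into $O(n^3)$ groups according to $t$, $\lambda$ and the dyadic range of $\ell$.
So there is a constant $b$ such that, for infinitely many $n$, some $t$, $\lambda$ and power of two $B\in[e^{c_1n}/2,e^{C_1n}]$ satisfy
\begin{equation}\label{eq:adv}
\frac1B\sum_{\ell=B}^{2B-1}\Exp\Big[\prod_{j\in N'}h(w_j,\ell w_j/L)\cdot|H_{\lambda,\ell}(\w)|^2\Big]\ge n^{-b},
\qquad h=h_{t,\lambda}.
\end{equation}
We build a test for LWE in dimension $d=\lceil\sqrt n\,\rceil$, with a large constant $\beta$ chosen below.

\smallskip\noindent(1) \emph{Reduction to one dimension, following~\cite{blprs}.}
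Choose one uniform integer $\ell_0\in[B,2B)$.
For each given pair $(\boldsymbol a,a_0)\in\{0,\dots,Q-1\}^{d+1}$, draw fresh uniform $u_0,y_0\in[0,1)$ and put
\[
u=\sum_{k=1}^da_kQ^{-k}+u_0Q^{-d},\qquad x=Lu,\qquad y=\frac{a_0+y_0}Q+\ell_0u\in\T .
\]
Then $x$ is uniform on $[0,L)$.
If the given pairs are uniform, then the $y$'s are uniform and independent of each other and of the $x$'s.

Suppose instead that they are LWE samples, and put $\ell=\ell_0+\sum_ks_kQ^{k-1}$.
Modulo $1$, the number $Q^{k-1}u$ is within $1/Q$ of $a_k/Q$.
Hence $y$ is within $\zeta=3d^{1-\beta}$ of $\ell u=\ell x/L$.
The integer $\ell$ is independent of the $x$'s.
Its statistical distance from the uniform distribution on $[B,2B)$ is at most $Q^{d+1}/B\le e^{-cn}$.

\smallskip\noindent(2) \emph{The test.}
Take $n+2$ batches of $n^{k_0+2}$ pairs $(x,y)$, and keep the first accepted pair of each batch.
\begin{itemize}
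\item In batch $j\in N'$, accept a pair with $x\in I_j$ with probability $h(x,y)/C$, where $C\ge\max h$, and reject all others. In batch $n$, accept exactly the pairs with $x\in I_n$. Let $w_j$ be the $x$ kept in batch $j$.
\item In the last two batches, accept exactly the pairs with $x\in J$. Call the kept pairs $(E,y)$ and $(E',y')$.
\end{itemize}
Compute the score
\[
\Sigma=H(\w,E)\,H(\w,E')\,e^{\lambda(E+E'-2E_0)}\cos2\pi(y-y'),
\]
or put $\Sigma=0$ if some batch has no accepted pair.
Answer ``yes'' with probability $(1+e^{-6\Lambda}\Sigma)/2$.
The parameters $t,\lambda,B,E_0$ and the intervals $I_j$ are built into the circuit.
Working with polynomially many digits changes all probabilities by exponentially small amounts.

\smallskip\noindent(3) \emph{The advantage.}
For uniform pairs, $y$ is uniform and independent of the other variables in $\Sigma$, so $\Exp\Sigma=0$.

Next suppose that $y=\ell x/L$ holds exactly in every pair, for a fixed $\ell\in[B,2B)$.
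By \eqref{eq:moments}, each pair is accepted with probability at least $c\varepsilon/n$.
So all batches succeed with probability at least $1-e^{-cn}$.
Given success, $E$ and $E'$ are uniform on $J$ and independent of each other and of $\w$.
Therefore $\Exp[\Sigma\mid\w]=|H_{\lambda,\ell}(\w)|^2$.
Relative to the random model, $\w$ has density $\prod_{j\in N'}h(w_j,\ell w_j/L)$ divided by the mean of this product, and that mean is at most $2$ by \eqref{eq:moments}.
For uniform $\ell$, inequality \eqref{eq:adv} now gives $\Exp\Sigma\ge n^{-b}/3$.

For LWE samples, each $y$ is moved by at most $\zeta$ from this ideal value.
With the same random bits, each acceptance decision changes with probability at most $C\sqrt\zeta$.
If none changes, then $\Sigma$ changes by at most $C\zeta$. Thus
\[
\Exp\Sigma\ge n^{-b}/3-Cn^{k_0+3}\sqrt\zeta-e^{-cn}\ge n^{-b}/4
\]
when $\beta$ is large enough.
Fixing the random bits of the test, we contradict Assumption~\ref{ass:lwe}.
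\end{proof}

\begin{Theorem}\label{thm:hard}
Suppose that Assumption~\ref{ass:lwe} holds, and let $A(\w,E)$ be efficient.
In the random model, w.h.p.
\[
\|A-f\|\ \ge\ \Big(1-\frac1n\Big)\|A_0-f\|
\qquad\text{and}\qquad
\Pr\nolimits_E\big[\,|A(\w,E)-f(E)|\ge n^{-C}\sigma(\w)\,\big]\ \ge\ n^{-C}.
\]
The constant $C$ does not depend on $A$.
\end{Theorem}

\begin{proof}
For a power of two $U\in[2^{-n},2n^{10}]$, let $H^U$ be $(A-A_0)/U$ truncated to $[-1,1]$.
These $O(n)$ functions have circuits of a common polynomial size.
Apply Lemma~\ref{lem:lwe} to the worst of them for each $n$, and then Markov's inequality.
W.h.p., $\sum_\cK X_{t,\lambda,\ell}|H^U_{\lambda,\ell}|^2$ is negligible for all $U$ simultaneously.

Fix a regular $\w$ for which this holds, together with the conclusions of Lemma~\ref{lem:expand} and Theorem~\ref{thm:lower}. Then
\begin{equation}\label{eq:final}
\|f-A_0-R'\|\le e^{-cn}\sigma,\qquad\|R'\|\ge n^{-C}\sigma .
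\end{equation}
Choose $U$ with $n^{10}\sigma\le U<2n^{10}\sigma$, and write $H=H^U$.
By Lemma~\ref{lem:expand} and the Cauchy--Schwarz inequality,
\[
|\Exp_E[HR']|\le Cn^5\sigma\sum_\cK X_{t,\lambda,\ell}|H_{\lambda,\ell}|
\le Cn^7\sigma\Big(\sum_\cK X_{t,\lambda,\ell}|H_{\lambda,\ell}|^2\Big)^{1/2},
\]
which is a negligible multiple of $\sigma$. Hence
\[
\|UH-R'\|^2\ge\|R'\|^2-2U\,|\Exp_E[HR']|\ge(1-n^{-2})\|R'\|^2 .
\]
Since $|R'|\le U$ on $J$, truncation only moves $A-A_0$ closer to $R'$.
That is, $|A-A_0-R'|\ge|UH-R'|$ on $J$.
Together with \eqref{eq:final}, this proves the first inequality.

For the second, note that $|UH-R'|\le4n^{10}\sigma$ on $J$, whereas $\|UH-R'\|\ge\sigma/\poly(n)$.
So $|UH-R'|\ge\sigma/\poly(n)$ on a $1/\poly(n)$ fraction of $J$.
By \eqref{eq:final} and Chebyshev's inequality, $|f-A_0-R'|$ exceeds $e^{-cn/2}\sigma$ only on an $e^{-cn}$ fraction of $J$.
\end{proof}

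\section{Explicit Thresholds}\label{sec:explicit}

In this section, we evaluate $\sigma$ in two models.
By Theorems~\ref{thm:upper}, \ref{thm:lower} and~\ref{thm:hard}, one can compute $\log_2(1/\sigma)-O(\log n)$ binary digits in polynomial time, in the root mean square sense.
Under Assumption~\ref{ass:lwe}, one cannot compute $\log_2(1/\sigma)+C\log n$ digits.

\begin{Cor}\label{cor:explicit}
{\rm(1)} Let the claims be uniform on $[0,1]$, and let $E_0=\alpha n/2$ with $0<\alpha<1$ fixed.
Then $n^{-1}\log_2(1/\sigma)$ converges in probability to
\[
\kappa(\alpha)=-\frac1{\ln2}\ \sup_{t\in\operatorname{supp}\tau}\ \inf_{\lambda\in\mathbb{R}}
\Big\{\frac{\lambda\alpha}2+\int_0^1\ln\Phi(1-t,te^{-\lambda x})\,dx\Big\}\in(0,1].
\]
For the Banzhaf index, $\kappa(1/2)=\log_2(\pi/2)=0.651\ldots$

\noindent{\rm(2)} Let the claims be uniform on $[\frac12,\frac12+\frac1n]$, and let $E_0=(n-1)/4$.
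Then $\log_2(1/\sigma)=\kappa n+O(1)$, where $\kappa=\log_2(\pi/2)$ for both power indices, and
\[
\kappa=\log_2\frac{\pi\,\Gamma(5/4)^2}{\Gamma(3/4)^2}=0.781\ldots
\]
for the Shapley value of the bankruptcy game.
\end{Cor}

\begin{proof}
Convexity and symmetry of $\Phi$ give
\begin{equation}\label{eq:amgm}
\Phi(x,y)\ge\frac{x+y}2\,\Phi(1,1)\ge\sqrt{xy}\ \Phi(1,1),
\end{equation}
with equality when $x=y$.
Also $\Phi(\frac12,\frac12)=\big(\int_0^1|\cos\pi\theta|^pd\theta\big)^{1/p}$.
This equals $2/\pi$ for $r=1$ and $\Gamma(3/4)^2/(\pi\Gamma(5/4)^2)$ for $r=2$.

(1) By the law of large numbers, $n^{-1}\ln Z(t,\lambda)$ converges to the expression in braces.
The convergence is uniform on the compact set of central $t$ and $|\lambda|\le\Lambda$.
Inequality \eqref{eq:coercive} and Lemma~\ref{lem:tilt}(2) pass to the limit, so both optimization problems may be restricted to this set.
The range of $\kappa$ follows from Lemma~\ref{lem:tilt}(3).
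For $t=\alpha=1/2$, the expression in braces is $\int_0^1\ln\Phi(\frac12e^{\lambda x/2},\frac12e^{-\lambda x/2})\,dx$.
By \eqref{eq:amgm}, it is minimal at $\lambda=0$.

(2) By \eqref{eq:lip}, we may put $w_j=1/2$ for all $j$.
Then $Z(t,\lambda)=\Phi((1-t)e^{\lambda/4},te^{-\lambda/4})^{n-1}$.
By \eqref{eq:amgm}, its infimum over $\lambda$ is $\big(\sqrt{t(1-t)}\,\Phi(1,1)\big)^{n-1}$, which is largest at $t=1/2$.
\end{proof}

\section{Conclusion}

For one player's Shapley value in the random model of Definition~\ref{def:model}, we have shown the following.
\begin{enumerate}
\item With high probability, a deterministic polynomial-time algorithm has root mean square error $\sigma(\w)$ up to a polynomial factor. It finds linearly many correct digits, whereas approximation schemes guarantee logarithmically many.
\item Under the LWE assumption, this algorithm is optimal up to a factor $1-1/n$. The boundary between easy and hard digits is thus located to within $O(\log n)$ digits.
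\item The same threshold theorem holds for the Shapley--Shubik and Banzhaf indices. Integrating over the quota, which turns a voting game into a bankruptcy game, replaces an $L^1$ mean in the threshold by an $L^{1/2}$ mean.
\end{enumerate}

\subsection*{Future Work}

Theorem~\ref{thm:hard} guarantees a large error only on an inverse-polynomial fraction of the estates.
It would be interesting to obtain a constant fraction for uniform claims on $[0,1]$.
We also do not know whether exact computation for such claims is \#P-hard on average.

\end{document}
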